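# Sparse Spectral Decomposition of Clusterable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer eigensolvers rest on the belief that a graph with good clusters has a simple spectral decomposition. We prove a strong form of this belief. Consider a class of bounded-degree graphs, closed under subgraphs, in which deleting a δ fraction of the vertices leaves clusters of size quasi-polynomial in 1/δ. We show that every real symmetric or Hermitian matrix A on such a graph is diagonalized, up to error ε‖A‖ in the spectral norm, by a bounded number of layers of disjoint plane rotations. The bound depends only on ε and the class. Thus all n approximate eigenvectors are exactly orthonormal and have O(1) nonzeros each, with no assumption on eigenvalue gaps. The theorem covers bounded-degree planar and minor-free graphs, and bounded-degree nearest-neighbor graphs in any fixed dimension. Conversely, such decompositions force clusters of size bounded in terms of δ. The result is an existence theorem: we give neither a running time nor an explicit bound on the number of layers.

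## 1 Introduction

The top k eigenvectors of a sparse n × n matrix usually occupy nk words, far more than the matrix itself. Si, Shin, Dhillon and Parlett [1] proposed to exploit clustering when computing them. Their method, MSEIGS, writes A = D + Δ, where D holds the entries inside clusters. It then starts block Lanczos from the sparse eigenvectors of D, or returns those vectors directly. Their analysis bounds the sines of the principal angles by ‖Δ‖/η, where η is a spectral separation.

Clustering makes Δ have few entries, but it does not make the spectral norm ‖Δ‖ small. In an unweighted graph of maximum degree d, one cut edge already gives ‖Δ‖ ≥ ‖A‖/d. So a basic question remains: *does clustering structure imply a sparse eigendecomposition that is accurate in the spectral norm?*

We show that it does, for bounded-degree graphs all of whose subgraphs have clusters of quasi-polynomial size. After a bounded number of layers of rotations, the off-diagonal part has norm at most ε‖A‖. One basis serves every target rank k. We also show that clustering is necessary. The only difference between our necessary and sufficient conditions is the quasi-polynomial rate.

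The difficulty is topological. Rotations between nearby vertices do not suffice, even for Hermitian matrices on the square grid [2]. The obstructions are carried by cycles, of all dimensions, in complexes built on the graph. Our key step uses the cluster hierarchy to fill each such cycle, adding only linearly many vertices and keeping degrees bounded. The new vertices serve as auxiliary coordinates. A second use of clustering discards almost all of them, and the rest are borrowed from A itself.

Section 2 discusses earlier work. Section 3 states the theorems and the main steps, Section 4 gives consequences, and Section 5 concludes. Proofs are in the Appendix.

## 2 Related Work

Cuppen's divide-and-conquer method [3] treats tridiagonal matrices, and [1] notes the lack of an analogue for general sparse matrices. Products of few plane rotations are used as approximate eigenbases in [4, 5], with accuracy assessed mainly by experiment.

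The closest published results are one-dimensional. Hastings [6], in his work on Lin's theorem on almost commuting matrices, approximately decouples block tridiagonal matrices. Bols [7] approximates local Hermitian operators on a line by direct sums of finite blocks. Li and Willett [2] show that on ℤ² some local Hermitian operators cannot be approximated by local ones with finite spectrum. Our basis vectors have few nonzeros, but these may lie far apart in the graph.

Bounded-geometry fillings of slightly superlinear volume are constructed in [8, 9]. We need linear volume, and obtain it from the cluster hierarchy. Mapping into a product of trees is an idea from asymptotic dimension theory [10]. The passage from unweighted to weighted clustering is known [11, 12], as are norm localization [13] and the doubling of unitaries in Appendix 6.4 [14, 15]. Our main external tool is the spectral sequence of Proietti and Yamashita [16], combined with Tu's theorem [17].

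## 3 Sparse Spectral Decomposition

A matrix A is *on* a graph G if A_{uv} = 0 whenever u ≠ v are not adjacent. We write ‖·‖ for the spectral norm. A *layer* is a unitary matrix that is block diagonal, with blocks of size at most 2, in some ordering of the coordinates.

Let 𝒞 be a class of finite graphs of maximum degree at most d, closed under subgraphs. We call 𝒞 *clusterable* (or hyperfinite) if for each δ > 0 there is s(δ) such that, in every n-vertex member, deleting at most δn vertices leaves components of size at most s(δ). We call it *well clusterable* if, for some constant C,

$$s(\delta)\le \exp\big(C\log^C(1/\delta)\big)\qquad(0<\delta\le 1/3). \tag{1}$$

**Theorem 3.1.** *Let 𝒞 be well clusterable and ε > 0. There is L = L(𝒞, ε) such that, for every G ∈ 𝒞 and every Hermitian A on G, there are a product Q of at most L layers and a real diagonal Λ with*

$$\|A-Q\Lambda Q^*\|\le\varepsilon\|A\|. \tag{2}$$

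*In particular, Q has at most 2^L nonzeros in each row and column. If A is real, the layers can be chosen real.*

**Theorem 3.2.** *Let 𝒞 have bounded degree and be closed under subgraphs. Suppose that for each ε > 0 there is s such that the Laplacian of every G ∈ 𝒞 satisfies (2) for some real diagonal Λ and some unitary Q with at most s nonzeros per column. Then 𝒞 is clusterable.*

Theorem 3.1 is proved in Appendices 6.4 and 6.5, and Theorem 3.2 in Appendix 6.6.

### 3.1 Divide step: filling cycles along the hierarchy

A *family* is a sequence of finite graphs with a common degree bound. All constructions are made member by member. The word "bounded" and the symbol O(·) mean uniformly over the members.

A *power* of a family joins all vertices within some fixed distance. A *gauge* m assigns a nonnegative number to each member. We use two properties of a family.

- **(W)** For every δ > 0 there is s such that, for any nonnegative vertex weights on any member, deleting at most a δ fraction of the weight leaves components of size at most s.
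- **(C_m)** The members have O(m) vertices, and deleting at most δm vertices leaves components whose size obeys (1).

Both properties pass to subgraphs, to powers, and to the strong product S ⊠ K_N with a fixed complete graph. For powers, delete a neighborhood of the deleted set.

An *m-extension* of a family S is a family S′ ⊇ S with O(m) new vertices such that, for every family Y ⊇ S that avoids the new vertices:

- (a) if Y has (W), then so does Y ∪ S′;
- (b) if Y has (C_{m′}) for a gauge m′ ≥ m, then so does Y ∪ S′.

An m-extension of an m-extension is an m-extension. If S has O(m) vertices, its powers and S ⊠ K_N are m-extensions.

A *bounded chain* on S is an integer simplicial chain with bounded coefficients whose simplices have bounded diameter in S.

**Lemma 3.3 (linear filling).** *Let S have (C_m), and let p ≥ 1. Every bounded p-cycle on S is the boundary of a bounded chain on some m-extension of S.*

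The proof is in Appendix 6.2.

### 3.2 From cycles to matrices

A sequence of matrices indexed by the vertices of S is *local* if its norms are bounded and its entries vanish beyond a bounded distance. Let C\*(S) be the norm closure of the local sequences. Write 1_F for the coordinate projection onto a vertex set F.

**Proposition 3.4.** *Let S have (W) and (C_m).*

1. *For each unitary u ∈ C\*(S), there is an m-extension S′ such that u ⊕ 1 is connected to 1 by a path of unitaries in C\*(S′).*
2. *For each projection P ∈ C\*(S), there are an m-extension S′, vertex sets D ⊆ S′ and F ⊆ S′∖S, and V ∈ C\*(S′) with V\*V = 1_D and VV\* = P + 1_F.*

The proof is in Appendix 6.3.

### 3.3 Conquer step

Theorem 3.1 follows in four stages.

1. Split off a reserve of sparse approximate eigenvectors from each short interval of the spectrum.
2. Add auxiliary coordinates and use Proposition 3.4(1) to open gaps in the remaining spectrum.
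3. Use Proposition 3.4(2) to find a basis for each resulting band, and turn these bases into layers.
4. Discard all but a tiny fraction of the auxiliary coordinates, and supply the rest from the reserve.

Linearity in Lemma 3.3 is essential here. An interval containing m eigenvalues must need only O(m) auxiliary coordinates, even when m is far smaller than n.

## 4 Consequences

### 4.1 Graphs covered

Suppose every n-vertex graph in 𝒞 has a balanced separator of size O(n^{1−α}), where 0 < α < 1. Splitting recursively until the pieces have size at most s deletes O(n/s^α) vertices. So s(δ) = O(δ^{−1/α}), and Theorem 3.1 applies.

Under a degree bound, this includes planar graphs [18], graphs excluding a fixed minor [19], and nearest-neighbor graphs in any fixed dimension [20]. Separators as large as n/exp((log n)^β), for a fixed β > 0, still give (1). No bound on the growth of balls is needed.

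The degree bound cannot simply be dropped. For the adjacency matrix of a star, ‖A‖ = √(n−1), while a vector with s nonzeros has Rayleigh quotient at most √s.

### 4.2 Top-k decomposition

Order the eigenvalues λ_i of A, and the entries of Λ, by decreasing magnitude. Let U_k hold the k dominant eigenvectors of A, and let A_k be a best rank-k approximation. Let Q_k and Λ_k be the corresponding parts of Q and Λ.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, for all k < n simultaneously, Q_k has at most 2^L k nonzeros and*

$$\|A-Q_k\Lambda_kQ_k^*\|\le\|A-A_k\|+2\varepsilon\|A\|.$$

*If also η = |λ_k| − |λ_{k+1}| > ε‖A‖, then*

$$\|\sin\Theta(Q_k,U_k)\|\le\frac{\varepsilon\|A\|}{\eta-\varepsilon\|A\|}.$$

*Proof.* By Weyl's inequality, the discarded entries of Λ have magnitude at most |λ_{k+1}| + ε‖A‖. The triangle inequality gives the first bound, and the sin Θ theorem [21] gives the second. □

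This has the form of Theorem 3.1 of [1], with ‖Δ‖ replaced by an arbitrarily small multiple of ‖A‖. The storage is O(k), independent of n.

## 5 Conclusions

For bounded-degree classes closed under subgraphs, clustering is necessary for sparse spectral decomposition in the spectral norm. Clustering at a quasi-polynomial rate is sufficient. We do not know whether that rate can be removed. The proof uses K-theory non-constructively, so an explicit bound on L and an efficient algorithm for Q remain open.

## References

[1] S. Si, D. Shin, I. S. Dhillon, B. N. Parlett. Multi-scale spectral decomposition of massive graphs. *NIPS*, 2014.

[2] K. Li, R. Willett. Low-dimensional properties of uniform Roe algebras. *J. London Math. Soc.*, 2018.

[3] J. Cuppen. A divide and conquer method for the symmetric tridiagonal eigenproblem. *Numer. Math.*, 1980.

[4] R. Kondor, N. Teneva, V. Garg. Multiresolution matrix factorization. *ICML*, 2014.

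[5] L. Le Magoarou, R. Gribonval, N. Tremblay. Approximate fast graph Fourier transforms via multi-layer sparse approximations. arXiv:1612.04542.

[6] M. B. Hastings. Making almost commuting matrices commute. *Comm. Math. Phys.*, 2009.

[7] A. Bols. Localization dichotomy for Hall insulators on the lattice. arXiv:2610.08278.

[8] G. Chambers, D. Dotterrer, F. Manin, S. Weinberger. Quantitative null-cobordism. *J. Amer. Math. Soc.*, 2018.

[9] F. Manin, S. Weinberger. Quantitative PL bordism. Preprint, 2023.

[10] A. Dranishnikov. On hypersphericity of manifolds with finite asymptotic dimension. *Trans. Amer. Math. Soc.*, 2003.

[11] G. Elek. Uniform local amenability implies Property A. *Proc. Amer. Math. Soc.*, 2021.

[12] M. Romero, M. Wrochna, S. Živný. Pliability and approximating Max-CSPs. *J. ACM*, 2023.

[13] X. Chen, R. Tessera, X. Wang, G. Yu. Metric sparsification and operator norm localization. *Adv. Math.*, 2008.

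[14] N. C. Phillips. Simple C\*-algebras with the property weak (FU). *Math. Scand.*, 1991.

[15] H. Lin. Exponential rank of C\*-algebras with real rank zero and the Brown–Pedersen conjectures. *J. Funct. Anal.*, 1993.

[16] V. Proietti, M. Yamashita. Homology and K-theory of dynamical systems I. Torsion-free ample groupoids. *Ergodic Theory Dynam. Systems*, 2022.

[17] J.-L. Tu. La conjecture de Baum–Connes pour les feuilletages moyennables. *K-Theory*, 1999.

[18] R. Lipton, R. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 1979.

[19] N. Alon, P. Seymour, R. Thomas. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.*, 1990.

[20] G. Miller, S.-H. Teng, W. Thurston, S. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 1997.

[21] C. Davis, W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.

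[22] G. Skandalis, J.-L. Tu, G. Yu. The coarse Baum–Connes conjecture and groupoids. *Topology*, 2002.

[23] H. Schröder. *K-Theory for Real C\*-Algebras and Applications*. Longman, 1993.

[24] J. L. Boersema, T. A. Loring. K-theory for real C\*-algebras via unitary elements with symmetries. *New York J. Math.*, 2016.

## 6 Appendix

### 6.1 Preliminaries

**Slicing.** Let an integer function φ change by at most b along each edge. Delete the vertices for which ⌊φ/b⌋ lies in the lightest residue class modulo ⌈1/δ⌉. This costs at most a δ fraction of the weight, and φ varies by a bounded amount on each remaining component. We call this *slicing by φ*.

**Lemma 6.1.** *A family X drawn from a well clusterable class has (W). Every subgraph of a power of X with O(m) vertices has (C_m).*

*Proof.* Given weights w, delete the vertices of weight zero. Also delete the lighter end of each edge whose weights differ by a factor greater than d/δ. This costs at most a δ fraction. Now slice by ⌊log_{d/δ} w⌋. Weights on each component have bounded ratio, so unweighted clustering of the components proves (W).

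For the second claim, apply (1) to the subgraph of X induced on a bounded neighborhood of the given vertices. □

**Localization.** Let X have (W), let T be local, and let θ > 0. Apply (W) to a power of X with weights |x_v|². This splits any vector x into restrictions to disjoint sets,

$$x=x_0+\sum_C x_C,\qquad \|x_0\|\le\theta\|x\|, \tag{3}$$

where the sets C have bounded size and diameter, and the vectors Tx_C have disjoint supports.

**Lemma 6.2.** *Let X have (W), and let T ∈ C\*(X) be normal with rank at most m. Then T is a norm limit of local matrices, each supported on O(m) vertices at which the columns of T are nonzero.*

*Proof.* Assume ‖T‖ ≤ 1. Take a local T₀ within θ of T, and let s bound the sizes in (3) for T₀. Put S = {v : ‖Te_v‖ > θ/√s}. Since ‖T‖_F² ≤ m, we have |S| ≤ sm/θ².

If x vanishes on S, then ‖T₀x_C‖ ≤ 2θ‖x_C‖ for every C, so ‖Tx‖ = O(θ)‖x‖. Normality gives the same bound for T\*x. Hence ‖T − 1_S T₀ 1_S‖ = O(θ). □

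### 6.2 Proof of Lemma 3.3

Let z be the cycle. After passing to a power, its simplices are cliques of S. Below, σ denotes a clique with at most p+1 vertices. Chains are oriented, and a simplex with a repeated vertex is zero.

**Step 1: the hierarchy.** By (C_m), there are sets B_j, for j ≥ 1, such that S − B_j has components of size at most 2^j and |B_j| = O(m e^{−j^β}) for some β > 0. Replacing B_j by ⋃_{i≥j} B_i and decreasing β, we may assume that the sets decrease.

The *level-j clusters* are the components of S − B_j and the singletons of B_j. Level 0 consists of singletons. These clusters are nested and connected.

Join each level-j cluster to its at most 2^j children by a binary tree of depth j. This gives a binary forest T, continued upward indefinitely. The vertices of S have height 0, and level j has height h_j = j(j+1)/2.

Let j(v) ≥ 1 be the least j for which v and its neighbors avoid B_j. Set

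$$e(v)=\max_u\big(\lceil\log_2h_{j(u)}\rceil-\operatorname{dist}(u,v)\big),\qquad r(v)=2^{e(v)}.$$

Then e ≥ 0, and e changes by at most 1 along an edge. The subtree T_σ spanned by σ has height at most r(v) for each v ∈ σ. Put r(σ) = max_{v∈σ} r(v).

If r(v) > t, then some u at some distance a from v has 2h_{j(u)} > 2^a t. Balls grow at most exponentially, so summing over a gives, for some γ > 0,

$$\#\{v:r(v)>t\}=O(me^{-t^\gamma}). \tag{4}$$

**Step 2: moving to a product of trees.** Order the vertices of S. Let ψ send each vertex to itself, each edge to the path in T between its ends, and each higher simplex to zero. This is a chain map, because T has no cycles.

Put q = p+1. Compose ψ^{⊗q} with the iterated Alexander–Whitney diagonal:

$$\Phi[v_0,\dots,v_l]=\sum_{0\le a_1\le\dots\le a_{q-1}\le l}\psi[v_0,\dots,v_{a_1}]\otimes\cdots\otimes\psi[v_{a_{q-1}},\dots,v_l].$$

This is a chain map into the cube complex T^q. Triangulate T^q using the product of the upward orders, and regard Φ as simplicial. Then ‖Φσ‖₁ = O(r(σ)^p).

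Since l < q, every term has a factor of degree zero. So Φσ lies in

$$N_\sigma=\{x\in T_\sigma^q:\text{ some coordinate of }x\text{ has height }0\}.$$

For such a node x, let lab(x) be its first coordinate of height 0. It belongs to σ.

We have lab_∗Φσ = σ. This is clear for vertices. Inductively, the difference is a top-dimensional cycle in the simplex σ, and hence is zero.

**Step 3: a filling of linear mass.** Define maps f_i, for i ∈ ℤ, on the nodes of ⋃N_σ.

- For i ≤ 0, obtain f_i(x) ∈ T^q by raising each coordinate of height less than |i| to its ancestor at height |i|.
- For 0 < i ≤ e(lab x), let f_i(x) be the new symbol (i, lab x, a), where a_c = ⌊height(x_c)/2^i⌋ for c = 1, …, q.
- For i > e(lab x), let f_i(x) = lab x ∈ S.

Use the prism operators

$$P_i[x_0,\dots,x_l]=\sum_a(-1)^a[f_ix_0,\dots,f_ix_a,f_{i+1}x_a,\dots,f_{i+1}x_l],$$

which satisfy ∂P_i + P_i∂ = (f_{i+1})_∗ − (f_i)_∗. For a p-simplex σ, put H(σ) = Σ_i P_iΦσ.

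For i > max_{v∈σ} e(v), both f_i and f_{i+1} equal lab on N_σ, so the term vanishes. For i < −height(T_σ), both maps are constant on N_σ, and the term vanishes because p ≥ 1. Thus ‖H(σ)‖₁ = O(r(σ)^{p+1}).

Let h = H(z). Telescoping and (4) give

$$\partial h=z,\qquad\|h\|_1=O(m).$$

Let Γ consist of S and all edges of simplices occurring in some H(σ). We claim that Γ has bounded degree. Each added edge joins f_i(x) to f_{i′}(y), where |i − i′| ≤ 1 and x, y are equal or adjacent in some N_σ. There are three kinds of vertices.

- A node of T^q has boundedly many neighbors in T^q, because each coordinate moves by distance at most 2. It has other neighbors only as f₀(x) = x, and these are f₁(y) for boundedly many y.
- A symbol (i, v, a) determines the level, label and rounded heights of a neighbor up to boundedly many choices. When i = 1, it also has boundedly many neighbors in T^q, since the trees T_σ with v ∈ σ have boundedly many nodes at each height.
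- Let v ∈ S. An adjacent symbol (i′, u, a) has u equal or adjacent to v, and e(v) ≤ i′ ≤ e(v)+1. So all a_c ≤ 1. Neighbors in T^q occur only if e(v) = 0, when the relevant N_σ have bounded size.

**Step 4: bounding the coefficients.** Let h^{(l)} be h/2^l with each coefficient rounded toward zero. Since Γ has bounded degree, the cycles z_l = ∂h^{(l)} = z/2^l + O(1) have uniformly bounded coefficients. The chain g_l = h^{(l)} − 2h^{(l+1)} has coefficients in {0, ±1}, and ∂g_l = z_l − 2z_{l+1}.

Take a copy Γ × {ω} for each binary word ω, identifying the copy for the empty word with Γ. For each ω of length l, take the chain g_l × ω. For b = 0, 1, add the prism with boundary z_{l+1} × ω − z_{l+1} × ωb. The sum over all ω is finite and has bounded coefficients. Its boundary is

$$\sum_\omega\Big(z_{|\omega|}\times\omega-\sum_b z_{|\omega|+1}\times\omega b\Big)=z.$$

To support this chain, define S′ as follows. For each simplex τ and word ω with 2^{|ω|} ≤ |h(τ)|, add to S the clique on τ × {ω, parent of ω}. The parent is omitted for the empty word.

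There are at most 2|h(τ)| cliques over τ, so S′ has O(m) new vertices. It has bounded degree, since it lies in the strong product of Γ with a binary tree. Every new edge has a new endpoint.

**Step 5: property (b).** Given δ, use (4) to choose an integer t, polylogarithmic in 1/δ, such that

$$\sum_{r(\sigma)>t}|z(\sigma)|\,\|H(\sigma)\|_1\le\delta m.$$

Call σ *short* if r(σ) ≤ t, and *long* otherwise. A short σ lies in one level-t cluster. Each vertex of H(σ) determines that cluster, either through its label or through its coordinates, which have height at most t.

Assign τ to a cluster C if τ occurs in H(σ) for some short σ ⊆ C. The *mass* of C is the sum of |h(τ)| over the simplices assigned to it. Short simplices contribute at most M = O(2^t t^{p+1}) to this mass.

Delete the new vertices in cliques over unassigned simplices. Do the same for simplices assigned to clusters of mass greater than 2M. At least half of the mass involved comes from long simplices, so O(δm) vertices are deleted.

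The remaining new vertices form groups of size O(M), at most one per cluster. The surviving neighbors of a group lie in that group or in its cluster.

Now delete from Y a set B of at most δm′/M vertices, as given by (C_{m′}). Also delete the groups whose clusters meet B, at a cost of O(δm′). Every other cluster is connected in Y − B, so its group attaches to only one component. Component sizes therefore grow by a factor O(M). Quasi-polynomial bounds are closed under products and composition, which proves (b).

**Step 6: property (a).** Give Y ∪ S′ arbitrary weights. We make a fixed number of rounds of deletions, each of arbitrarily small relative weight.

First slice by word length. Each component then uses boundedly many words, so it suffices to bound the number of its vertices after projection to Y ∪ Γ.

Next slice by μ, defined as the least height of a coordinate on T^q and as 0 elsewhere. If a component lies over T^q, slicing by the q heights leaves pieces of bounded size. On any other component, μ ≤ b for a bounded b.

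On a component of the latter kind, give each vertex an *owner* in Y.

- A vertex of Y owns itself.
- A symbol is owned by its label.
- A node of T^q is owned by a vertex of some σ such that the node occurs in H(σ).

Suppose a node with μ ≤ b occurs in both H(σ) and H(σ′). Its lowest coordinate is an ancestor of a vertex of each. So σ and σ′ meet a common connected cluster of size at most 2^b. It follows that adjacent vertices have owners at bounded distance.

Push the weights to the owners, apply (W) to a power of Y, and delete the vertices whose owners are deleted. Each component now has boundedly many owners.

In each component, set aside the boundedly many vertices over Y. Slice the rest by the level i, taking i = 0 on T^q. On a resulting component with least level i₀, slice by the q functions 2^{i−i₀}a_c, where a is the vector of heights on T^q. These functions change by bounded amounts along edges.

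The final pieces have bounded size. Indeed, their levels, labels and vectors a take boundedly many values, and their tree coordinates are ancestors of boundedly many vertices. Restoring the vertices set aside merges only boundedly many pieces. This proves (a). □

### 6.3 Proof of Proposition 3.4

We use the following published result.

**Theorem 6.3** (Proietti and Yamashita [16], with Tu [17]). *Let 𝒢 be a second countable, locally compact, Hausdorff, ample groupoid that is amenable and has torsion-free isotropy groups. There is a convergent spectral sequence*

$$E^2_{p,q}=H_p(\mathcal G,K_q(\mathbb C))\ \Longrightarrow\ K_{p+q}(C_r^*(\mathcal G)).$$

*Here H_∗(𝒢, ℤ) is the homology of the complex C_c(𝒢^{(p)}, ℤ). The edge map H₀ → K₀ sends the class of a compact open set U of units to [1_U].*

In particular, if H_p(𝒢, ℤ) = 0 for all p ≥ 1, then K₁ = 0, and K₀ ≅ H₀ is generated by the classes [1_U].

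Property (W) supplies kernels that witness amenability. By the minimax theorem, there is a random deleted set that leaves bounded components and contains each vertex with probability at most δ. Let ξ(x, ·) be the expected uniform distribution on the component of x, treating a deleted vertex as a singleton. Then ξ is local and stochastic, and adjacent rows are O(δ) apart in ℓ¹. After rounding, ξ takes finitely many values.

We build a tower of m-extensions S = S⁰ ⊆ S¹ ⊆ ⋯. Each has (W) and (C_m). Let Ω be the set of all vertices of all members of the tower. We also build a countable set 𝓘 of partial bijections of Ω, each of bounded displacement within some S^k. We identify them with their graphs and with their 0–1 matrices, and require the following.

1. 𝓘 contains the identity map of each S^k and of each singleton. Its closed span contains the given u or P.
2. 𝓘 is closed under composition, inverse, intersection and difference.
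3. The fixed-point-free part of each element is a union of three elements, each with disjoint domain and range.
4. For each k and each δ = 1/j, the span of 𝓘 contains a kernel ξ for S^k as above.
5. Let 𝒦_p be the integer span of the ordered chains Σ_x (x, s₁x, …, s_p x), with s_i ∈ 𝓘 and x in the common domain. For p ≥ 1, every cycle in 𝒦_p bounds in 𝒦_{p+1}.

To meet these requirements, note two consequences of bounded degree. A local matrix with finitely many values is a finite combination of partial bijections. A bounded ordered chain is a finite combination of chains of the form in item 5. Item 3 comes from 3-coloring paths and cycles.

A single cycle in item 5 is filled by Lemma 3.3, at the next stage of the tower. The standard chain equivalence between ordered and oriented chains acts within each simplex, so it preserves boundedness. There are countably many requirements at each stage, and we schedule them so that each is eventually met.

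As in the construction of the coarse groupoid [22], let 𝒢 be the spectrum of the commutative C\*-algebra generated by 𝓘 inside ℓ^∞(Ω × Ω). It is a second countable Hausdorff ample groupoid. The elements of 𝓘 give a basis of compact open bisections, and Ω is a dense invariant set of units.

Item 3 makes the isotropy trivial. The kernels in item 4 extend to locally constant functions on 𝒢, and their inequalities extend by density. So 𝒢 is amenable. Restriction to Ω identifies C_c(𝒢^{(p)}, ℤ) with 𝒦_p, so item 5 gives H_p = 0 for p ≥ 1.

The regular representations at a dense set of units compute the reduced norm. Hence C_r\*(𝒢) is the closed span of 𝓘 acting on ℓ²(Ω). It lies in the closure of ⋃_k C\*(S^k).

By Theorem 6.3 and continuity of K-theory, at some finite stage k we have [u ⊕ 1] = 0 in K₁(C\*(S^k)). In the projection case, [P] is a difference of classes of direct sums of coordinate projections.

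By the definitions of K₁ and K₀, the required path or partial isometry exists in M_N(C\*(S^k)) for some N. This algebra is C\*(S^k ⊠ K_N), and we take S′ = S^k ⊠ K_N. □

### 6.4 Proof of Theorem 3.1: complex layers

Call a product of boundedly many layers a *circuit*. A block diagonal unitary with blocks of bounded size is a circuit.

Take any family X from 𝒞, with Hermitian matrices A of norm at most 1, and fix 0 < ε < 1. It suffices to diagonalize A by a circuit with error O(ε), where the constant in O(ε) is absolute. Indeed, if the theorem failed, we could choose members needing more and more layers. All other constants may depend on the family and on ε.

Let n be the number of vertices of a member. Put J_k = [kε, (k+1)ε), and let m_k count the eigenvalues of A in J_k. Only boundedly many k matter. We use Lemma 6.1 throughout.

**Step 1: the reserve.** For a small constant c > 0 and each k, we choose ⌊cm_k⌋ unit vectors x with ‖(A − kε)x‖ ≤ 2ε. Their supports will have bounded size and diameter, and mutual distance at least 3.

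Treat the intervals in order of increasing m_k. While treating J_k, let Z be the 2-neighborhood of the supports chosen so far. If c is small and another vector is needed, then |Z| < m_k. So the spectral subspace of J_k contains a unit vector that vanishes on Z. Its residual is at most ε. Apply (3) with T = A − kε and θ = ε/10. Some normalized piece has residual at most 2ε, and we choose it.

The residuals of the chosen vectors have disjoint supports. Within each support, take a unitary that sends a coordinate vector to the chosen vector. Together these form a local circuit R with

$$\|R^*AR-A'\oplus\Lambda_1\|=O(\varepsilon). \tag{5}$$

Here Λ₁ is diagonal with ⌊cm_k⌋ entries equal to kε. The matrix A′ is the compression to the remaining vertices V′, and it is local in X.

Let μ_k count the eigenvalues of A′ in J_k. By Weyl's inequality, for an absolute constant C₀,

$$\mu_k\le\sum_{|l-k|\le C_0}m_l. \tag{6}$$

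**Step 2: opening gaps.** Fix a small η > 0. We write ≈ for equality up to a norm error that tends to zero with η, uniformly in all choices, for fixed ε.

Let g_k(t) = min(1, max(0, t/ε − k)) and u_k = exp(2πi g_k(A′)). Then u_k − 1 has rank at most μ_k. Lemma 6.2 and polar decomposition give u_k ≈ w₀ ⊕ 1 for a unitary w₀ ∈ C\*(S_k). Here S_k is a subgraph of a power of X on O(μ_k) vertices of V′.

By Proposition 3.4(1), there is a μ_k-extension S′_k carrying unitaries w₀, w₁, …, w_N = 1 with consecutive distances at most η. We have extended w₀ by the identity. Let S″_k = S′_k ⊠ K_{2N+1}, and let F_k be its set of vertices outside S_k. Different k use disjoint new vertices.

For a unitary w, define

$$M(w)=\rho\,(w\oplus w^*)\,\rho,\qquad \rho=\begin{pmatrix}\cos\eta&i\sin\eta\\ i\sin\eta&\cos\eta\end{pmatrix}.$$

Then M(w) ≈ w ⊕ w\*, and M(w) + M(w)\* = cos(2η)(w + w\*) ⊗ I₂. So the spectrum of M(w) stays away from ±1.

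On F_k, consider the unitary that is 1 on S′_k∖S_k and ⊕_{j=1}^N M(w_j\*) on the other 2N copies. It equals exp(2πi g_k(B_k)) for a Hermitian B_k ∈ C\*(S″_k) acting on F_k, with spectrum in the closure of J_k. Put

$$\tilde A=A'\oplus\bigoplus_kB_k,\qquad G_k=g_k(\tilde A),\qquad \tilde u_k=e^{2\pi iG_k}.$$

Up to an identity summand, ũ_k ≈ w₀ ⊕ w₁\* ⊕ w₁ ⊕ ⋯ ⊕ w_N\* ⊕ w_N. Pairing the copies from the left gives

$$\tilde u_k\approx v_k:=M(w_1)\oplus\cdots\oplus M(w_N)\oplus1.$$

The spectrum of v_k avoids −1. Define ℓ(e^{2πit}) = t for |t| < 1/2, and put H_k = ℓ(v_k). Then H_k ∈ C\*(S″_k) and ‖H_k‖ ≤ 1/2.

We claim that G_kH_k ≈ H_kG_k. Fix a continuous real function χ on the circle that equals 1 near −1 and 0 near 1. The function (1−χ)ℓ is continuous on the whole circle. Its value at v_k is therefore close to its value at ũ_k, which commutes with G_k.

For the remaining part, G_kχ(ũ_k) = φ(ũ_k), where φ(e^{2πit}) = tχ(e^{2πit}) for 0 ≤ t ≤ 1. This φ is continuous. Hence G_kχ(v_k)ℓ(v_k) ≈ φ(v_k)ℓ(v_k), which is Hermitian. The claim follows.

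Put Π_k = G_k − H_k. By the claim, exp(2πiΠ_k) ≈ ũ_k v_k\* ≈ 1. The spectrum of Π_k lies in [−1/2, 3/2], so Π_k² ≈ Π_k.

Since ℓ(ζ)/(ζ−1) is bounded, H_k is close to a uniformly bounded multiple of ũ_k − 1, on either side. For k < l this gives

$$H_kG_l\approx0,\qquad G_kH_l\approx H_l,\qquad H_kH_l\approx0.$$

Since G_kG_l = G_l, it follows that Π_kΠ_l ≈ Π_l.

Thus the operators P_k = Π_{k−1} − Π_k are approximately mutually orthogonal projections. They sum to 1, because Π_k = 1 for very negative k and Π_k = 0 for large k. Summation by parts gives

$$\sum_k k\varepsilon P_k=\tilde A-\varepsilon\sum_kH_k. \tag{7}$$

The H_k are approximately orthogonal, so ‖Σ H_k‖ ≤ 1 for small η.

**Step 3: bases for the bands.** Put ν_k = μ_{k−1} + μ_k. The matrix (g_{k−1} − g_k)(A′) has rank at most ν_k. The remaining terms of P_k belong to C\*(S″_{k−1} ∪ S″_k).

By Lemma 6.2 and functional calculus, P_k ≈ P′_k for a projection P′_k ∈ C\*(Z_k). Here Z_k is the union of S″_{k−1}, S″_k, and a subgraph of a power of X that has O(ν_k) vertices and contains S_{k−1} and S_k. By the definition of an extension, Z_k has (W) and (C_{ν_k}).

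Proposition 3.4(2), applied with fresh vertices, gives V_k with V_k\*V_k = 1_{D_k} and V_kV_k\* = P′_k + 1_{F′_k}, where |F′_k| = O(ν_k).

Let E = ⋃_k (F_k ∪ F′_k), and let Λ₀ be the diagonal matrix on E equal to kε on F_k ∪ F′_k. Place the V_k side by side to form

$$Q_0:\ell^2\Big(\bigsqcup_kD_k\Big)\to\ell^2(V'\sqcup E).$$

Then Q₀\*Q₀ ≈ 1 and Q₀Q₀\* ≈ 1. For small η, the matrix Q₀ is therefore square and invertible. Let Λ equal kε on D_k. By (7) and ‖B_k − kε‖ ≤ ε, choosing η small enough gives

$$\|A'\oplus\Lambda_0-Q_0\Lambda Q_0^*\|=O(\varepsilon).$$

Let Y be the union of a sufficiently high power of X and all the extensions used. Adding the extensions one at a time shows that Y has (W) and (C_n).

Approximate Q₀ by an invertible matrix that is local in Y. A nonzero term of its determinant matches each column to a row at bounded distance. Relabel the columns, and Λ, by this matching, and take the unitary polar factor Q₁. Then Q₁ ∈ C\*(Y₁), where Y₁ is a subgraph of a power of Y with vertex set V′ ⊔ E.

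By Proposition 3.4(1), Q₁ ⊕ 1 is connected to 1 on an n-extension Y₂ of Y₁. Add its O(n) new vertices to E. In both Λ₀ and Λ, give them the value kε for an index k maximizing m_k. For this index, n = O(m_k).

A unitary connected to 1 is a finite product of exponentials e^{iH}. Approximate each H by a local Hermitian matrix. Edge coloring splits that matrix into boundedly many terms, each with blocks of size at most 2. The Lie–Trotter formula then approximates e^{iH} by a circuit.

We obtain a circuit U, whose rotations act along edges of a power Y₃ of Y₂, with

$$\|A'\oplus\Lambda_0-U\Lambda U^*\|=O(\varepsilon). \tag{8}$$

Let E_k be the set where Λ₀ = kε. By (6),

$$|E_k|=O\Big(\max_{|l-k|\le C_0+1}m_l\Big). \tag{9}$$

**Step 4: removing the auxiliary coordinates.** Let U have t layers. The circuit, the constant in (9), and c are now fixed. Only at this point do we choose δ > 0.

Give each vertex v of Y₃ the weight Σ_k |N_t(v) ∩ E_k|/|E_k|. Here N_t denotes the t-neighborhood, and empty E_k are omitted. The total weight is bounded. By (W), there is a set B such that Y₃ − B has bounded components and Z = N_t(B) satisfies

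$$|Z\cap E_k|\le\delta|E_k|\quad\text{for all }k. \tag{10}$$

Let U₀ be U with every block that touches B replaced by the identity. Then U₀ is block diagonal with blocks of bounded size.

In the product UU₀\*, cancel matching blocks from the middle outward. After j pairs of layers, all surviving blocks lie in N_j(B). So U₁ = UU₀\* is a circuit all of whose blocks act within Z.

By (8), U₁\*(A′ ⊕ Λ₀)U₁ is within O(ε) of U₀ΛU₀\*, which has bounded blocks. Compress this relation to V′ ⊔ (E ∩ Z). Every layer of U₁ preserves that coordinate space, and a compression of a block diagonal matrix is block diagonal. Diagonalizing the blocks shows that

$$A'\oplus\Lambda_0|_{E\cap Z}$$

is diagonalized by a circuit with error O(ε).

Finally, assign each set E_k ∩ Z to an index l attaining the maximum in (9). By (10), for small δ at most cm_l coordinates are assigned to l. Their number is an integer, so it is at most ⌊cm_l⌋.

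Identify these coordinates with distinct reserve coordinates of value lε. This changes their diagonal entries by O(ε), and the unused reserve is already diagonal. Together with (5), this diagonalizes A by a circuit with error O(ε). □

### 6.5 Proof of Theorem 3.1: real layers

In Appendix 6.3, add one more requirement: if a nonzero multiple of a chain in 𝒦₀ bounds, then the chain itself bounds. This can be met because a fractional flow with integer boundary can be rounded, edge by edge, to an integer flow with the same boundary. Now K₀(C_r\*(𝒢)) ≅ H₀ is torsion-free.

Let ℬ be the closed real span of 𝓘. Its complexification is C_r\*(𝒢). The real and complex K-groups form the exact sequence [23]

$$\cdots\to KO_j\xrightarrow{\ \alpha\ }KO_{j+1}\xrightarrow{\ \kappa\ }K_{j+1}\to KO_{j-1}\xrightarrow{\ \alpha\ }KO_j\to\cdots,$$

where κ is complexification, 2α = 0 and α³ = 0.

The odd complex groups vanish. Also κ: KO₀ → K₀ is onto, since coordinate projections are real. Therefore α is injective on KO₋₃, KO₋₂ and KO₋₁. This forces KO₋₃ = 0 and 2KO₋₂ = 0. Then KO₋₂ embeds in the torsion-free group K₋₂, so it vanishes.

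Exactness now gives three facts:

- KO₋₁ = 0.
- KO₀ ≅ K₀, so KO₀ is generated by coordinate projections.
- KO₁ = αKO₀, so KO₁ is generated by diagonal sign matrices.

The group KO₋₁ consists of stable homotopy classes of complex unitaries with uᵀ = u [24]. Hence, after an extension as in Proposition 3.4:

- a symmetric unitary is connected to 1 through symmetric unitaries;
- a real projection admits a real partial isometry V;
- a real orthogonal matrix is connected, through real orthogonal matrices, to a diagonal sign matrix.

Run Appendix 6.4 with A real. Step 1 is real. In Step 2, u_k is symmetric, and symmetry is preserved by symmetrized approximation, by polar decomposition and by M(·). So B_k and H_k are Hermitian and symmetric, hence real. Step 3 uses real V_k, exponentials of real antisymmetric matrices, and one layer of signs. Step 4 is unchanged. □

### 6.6 Proof of Theorem 3.2

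Let A be the Laplacian of a nonempty G ∈ 𝒞, so that ‖A‖ ≤ 2d. Since 0 is an eigenvalue, the smallest entry of Λ is at most ε‖A‖. The corresponding column x of Q has at most s nonzeros, and x\*Ax ≤ 4dε. By the Cauchy–Schwarz inequality,

$$\sum_{uv\in E(G)}\big||x_u|^2-|x_v|^2\big|\le\sqrt{x^*Ax}\,\sqrt{2d}\le3d\sqrt\varepsilon.$$

Integrating over the level sets of |x|² gives a nonempty set C, of size at most s, with at most 3d√ε·|C| outgoing edges.

Remove C and repeat on the remaining subgraph, which also lies in 𝒞. This partitions G into sets of size at most s and cuts at most 3d√ε·n edges. Delete one endpoint of each cut edge. Taking ε = (δ/3d)² proves that 𝒞 is clusterable. □
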